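# Primes, Lookup Tables, and a Short Proof of Universality for Sigmoid Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention is the part of a transformer in which tokens exchange information. Its weights usually come from a row-wise softmax. Ramapuram et al. (2024) showed that an entrywise sigmoid can be used instead without losing universality: sigmoid transformers with four one-dimensional heads and four hidden neurons per block approximate, in $L^p$, every continuous permutation-equivariant function on a compact set. We give a self-contained proof of about one page. It uses one lemma, which says that residual layers with a single neuron can realize any finite lookup table, and one attention layer, which adds logarithms of primes. The proof holds for every sequence length and token dimension. It adds no coordinates to the tokens, cites no approximation theorem, and needs no limit of idealized networks. It also shows that one head and one hidden neuron are enough.

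## 1 Introduction

Transformers (Vaswani et al., 2017) alternate attention layers, which mix tokens, with feed-forward (FFN) layers, which act on each token separately. Yun et al. (2020) proved that softmax transformers of fixed width have the *Universal Approximation Property* (UAP) for permutation-equivariant functions. Ramapuram et al. (2024, Thm. 3.1) proved the same for sigmoid attention.

Both proofs spend most of their effort on a *contextual mapping*, which gives each token a label identifying both that token and the sequence around it. In the sigmoid case, the labels come from a long recursion of attention layers with Heaviside activations, analyzed in five lemmas. Further arguments quantize the input, convert labels to outputs, and return to the true activations.

In this paper we choose the encoding of the tokens so that a plain sum is already a contextual mapping. All the remaining work is then table lookup. **The paper contributes the following:**

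1. A short, complete proof of UAP for sigmoid attention (Sec. 3.1 and App. B).
2. A reduction from four heads and four hidden neurons to one of each, with a single active attention layer and the same order of depth (Secs. 3.1 and 3.2).
3. An extension to the $L^p$ norm over the whole space, which also recovers the softmax theorem of Yun et al. (App. C).

## 2 Sigmoid Transformers

An input $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n\in\mathbb R^d$, called tokens. A sigmoid attention head is the map

$$
\mathrm{SigmoidAttn}(X)=\sigma\!\left(XW_q(XW_k)^T/\sqrt{d_{qk}}\right)XW_v,
\qquad \sigma(t)=\frac{1}{1+e^{-(t+b)}} .
$$

Here $W_q,W_k\in\mathbb R^{d\times d_{qk}}$, $W_v\in\mathbb R^{d\times d_v}$, and $\sigma$ acts entrywise. The bias $b$ is any fixed real number, for instance $0$ or $-\log n$.

We use the architecture of Ramapuram et al., who take their residual blocks from Yun et al. A block consists of an attention layer with $h$ heads,

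$$
X\mapsto X+[\mathrm{SigmoidAttn}_1(X),\dots,\mathrm{SigmoidAttn}_h(X)]\,W_o,
\qquad W_o\in\mathbb R^{hd_v\times d},
\tag{1}
$$

followed by an FFN layer with $r$ hidden neurons, applied to every token:

$$
x\mapsto x+W_2(W_1x+b_1)_++b_2,
\qquad W_1\in\mathbb R^{r\times d},\quad W_2\in\mathbb R^{d\times r},
\tag{2}
$$

where $t_+=\max(t,0)$. The class $\mathcal T_\sigma^{h,d_v,r}$ consists of all finite compositions of blocks. A layer whose parameters are all zero is the identity, so layers (1) and (2) may be composed in any order. Padding with zeros shows that $\mathcal T_\sigma^{1,1,1}\subset\mathcal T_\sigma^{h,d_v,r}$ for all $h,d_v,r\ge1$.

A function $f:\Omega\to\mathbb R^{n\times d}$ is *permutation-equivariant* if $PX\in\Omega$ and $f(PX)=Pf(X)$ for every $X\in\Omega$ and every permutation matrix $P$. We write $f(X)_i$ for the $i$-th output token, $e_1,\dots,e_d$ for the standard basis, and $|\cdot|$ for Lebesgue measure. Matrix norms are entrywise.

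## 3 Approximation Properties of Sigmoid Attention

We first state the theorem and describe its proof, and then count the layers it uses.

### 3.1 Is One Sigmoid Head Enough for Universal Approximation?

**Theorem 3.1 (UAP for SigmoidAttn).** *Let $n,d\ge1$ and $1\le p<\infty$. Let $\Omega\subset\mathbb R^{n\times d}$ be compact, and let $f:\Omega\to\mathbb R^{n\times d}$ be continuous and permutation-equivariant. For every $\varepsilon>0$ there is a network $g\in\mathcal T_\sigma^{1,1,1}\subset\mathcal T_\sigma^{4,1,4}$ with*

$$
\int_\Omega\|f(X)-g(X)\|_p^p\,dX\le\varepsilon .
$$

*All attention layers of $g$ but one are the identity, and that one has $W_q=W_k=0$.*

The statement for $\mathcal T_\sigma^{4,1,4}$ is Theorem 3.1 of Ramapuram et al., with $p$ fixed before $g$ as in Yun et al. (2020, Thm. 2). Their proof also uses biases in the queries and keys, which are unnecessary here. Our network has the form

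$$
g=\rho\circ A\circ\phi,
$$

where $A$ is the attention layer and $\phi,\rho$ act on tokens separately. The full proof is in App. B and rests on two observations.

**One-neuron layers can implement lookup tables.** A layer (2) with $r=1$ can move a point anywhere while fixing a closed half-space that does not contain it. To send finitely many points to prescribed targets, lift all the points above all the targets, then deliver them one at a time from the top down. One more layer per entry lets an interval take the place of a point. This one fact quantizes the tokens, encodes them, and produces the outputs.

**A sum of logarithms of primes is a contextual mapping.** Divide the token space into small cells and give each cell its own prime. Let $\phi$ send a token $x$ to $\log\pi(x)\,e_1$, where $\pi(x)$ is the prime of its cell. An attention layer with constant weights can add twice the sum of all tokens to each token. The first coordinate of token $i$ then becomes

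$$
\log\Big(\pi(x_i)\prod_{j=1}^n\pi(x_j)^2\Big).
$$

The only prime with an odd exponent names the cell of $x_i$. The remaining square lists the cells of the whole sequence, with multiplicity.

The table shows what these observations replace. In it, $m$ is the number of grid intervals per coordinate.

| Task | Ramapuram et al. | This paper |
|---|---|---|
| Quantize the tokens | construction from Yun et al. | Lemma B.1 |
| Build a contextual mapping | $m^d+1$ Heaviside attention layers, five lemmas | Lemma B.1, one attention layer, unique factorization |
| Handle two tokens in one cell | excluded as a set of small measure | no special treatment |
| Assign the outputs | second construction from Yun et al. | Lemma B.1 |
| Return to sigmoid and ReLU | limiting argument | not needed |

### 3.2 Size of the Construction

There are $K=m^d$ cells. A label is determined by one cell and a multiset of $n-1$ further cells, so the number of labels is at most

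$$
N=K\binom{K+n-2}{n-1}.
$$

By the layer count in Lemma B.1, $g$ has one active attention layer and at most $2N+2K+d(2m+7)+2$ active FFN layers, each with $O(d)$ parameters. For fixed $n,d$ and $m\to\infty$, we have $N\sim n\,m^{nd}/n!$. This is the same order of depth as in the construction of Yun et al.

## 4 Related Work

The scheme of quantizing, labelling and memorizing is due to Yun et al. (2020). Encoding a set by a sum goes back to Zaheer et al. (2017). Xu et al. (2019) showed that a weighted sum can determine both a distinguished element and a multiset, which is the principle behind our attention step. Using logarithms of primes is a form of Gödel numbering, and to our recollection Wagstaff et al. (2019) use it for multisets.

Lin and Jegelka (2018) proved that residual networks with one neuron per layer are universal for scalar targets, and Zhou et al. (2026) treat vector-valued targets in $L^p$. Moving data points one at a time while freezing a half-space is familiar from the control of neural ODEs (Ruiz-Balet and Zuazua, 2023). Lemma B.1 is an exact, discrete version of that idea. Its layers need not be injective, so it also works for $d=1$.

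Several earlier proofs use a single attention layer. The closest in spirit is that of Alberti et al. (2023), who also compute a sum with constant attention weights; see also Jiao et al. (2025). Alberti et al. keep the token, its code and the sum in separate coordinates, which enlarges the token dimension, and they cite approximation theorems for the FFN parts. The transfer theorem of de Feo (2026) also works in an enlarged dimension. Kajitsuka and Sato (2023) use a separation estimate for softmax together with FFN layers of unbounded width. These constructions do not meet the fixed-width constraint of Theorem 3.1.

Cheng et al. (2025) do keep the token dimension and allow narrow FFN layers. Their general criterion reduces UAP to showing that attention can distinguish tokens. It is non-constructive, assumes $d\ge2$, and builds on a separate interpolation theory for residual networks.

Our contribution is to combine the sum encoding with a single exact lookup lemma. This gives the fixed-width theorem for every $d\ge1$ without using any of the results above.

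## 5 Conclusion

The universality of sigmoid transformers follows from uniform continuity, unique factorization, and an elementary way of moving points with one ReLU neuron. The only property of the sigmoid that the proof uses is $\sigma(0)\ne0$. The number of heads, the head dimension and the hidden dimension can all be one.

# Appendices

## A Limitations

1. Like the original theorem, Theorem 3.1 concerns finite $p$, exact real arithmetic, and blocks without normalization layers. It makes no claim about uniform approximation.
2. The network stores a very large table and uses constant attention weights. It says nothing about training or about the practical merits of sigmoid and softmax.

## B Proof of the Universal Approximation Property

After proving the lookup lemma, we build $g=\rho\circ A\circ\phi$ in three steps:

1. FFN layers $\phi$ replace each token by the logarithm of a prime.
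2. One attention layer $A$ turns these codes into labels that determine $f$ up to a small error.
3. FFN layers $\rho$ replace each label by a value of $f$.

### B.1 Basic Building Block: One-Neuron Layers Implement Lookup Tables

A *hinge* is a map

$$
x\mapsto x+(v^Tx-\theta)_+\,w,\qquad v,w\in\mathbb R^d,\quad\theta\in\mathbb R .
$$

It is an FFN layer (2) with $r=1$. A *stack* is a finite composition of hinges. Translations are hinges: take $v=0$ and $\theta=-1$.

**Lemma B.1 (Lookup).** *Let $u\in\mathbb R^d$ be a unit vector. Let $S_1,\dots,S_N$ be compact segments parallel to $u$, single points allowed, whose projections $u^TS_k$ are pairwise disjoint. For any targets $y_1,\dots,y_N\in[\alpha,\beta]^d$ there is a stack $F:\mathbb R^d\to[\alpha,\beta]^d$ of $2N+2d+1$ hinges with $F=y_k$ on $S_k$ for every $k$.*

*Proof.* Call $u^Tx$ the height of $x$, and let $c_0$ be an upper bound for the heights of the targets. Begin with a translation that lifts every segment strictly above height $c_0$, and keep the names $S_k$ for the lifted segments. Number them so that their height intervals $[a_k,c_k]$ satisfy $c_{k-1}<a_k$ for $k=1,\dots,N$. Let $s_k$ be the lowest point of $S_k$.

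For $k=N,N-1,\dots,1$, apply the two hinges

$$
x\mapsto x-(u^Tx-a_k)_+\,u,
\qquad\text{then}\qquad
x\mapsto x+\frac{(u^Tx-c_{k-1})_+}{a_k-c_{k-1}}\,(y_k-s_k).
$$

The first collapses $S_k$ to $s_k$, and the second sends $s_k$ to $y_k$. Both fix every point of height at most $c_{k-1}$, which includes $S_1,\dots,S_{k-1}$ and all the targets. Hence each segment is untouched until its turn, and stays at its target afterwards.

Finally, clip each coordinate $l$ to $[\alpha,\beta]$ with the hinges $x\mapsto x-(e_l^Tx-\beta)_+e_l$ and $x\mapsto x+(\alpha-e_l^Tx)_+e_l$. These fix the targets. ∎

The proof of Theorem 3.1 uses two cases of the lemma.

- **Points.** The $S_k$ may be any distinct points of $\mathbb R^d$. Choose $u$ orthogonal to none of their finitely many differences.
- **Intervals.** In dimension one, the $S_k$ may be any disjoint compact intervals. The resulting stack can be run on coordinate $l$ of $\mathbb R^d$, leaving the other coordinates unchanged, by replacing the scalars $v,w$ of each hinge with $ve_l,we_l$.

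### B.2 Proof of Step (1): FFN Layers Encode Tokens by Primes

Fix $\eta>0$. Choose $R,M>0$ with $\Omega\subset[-R,R]^{n\times d}$ and $\|f(X)\|_\infty\le M$ on $\Omega$. By uniform continuity, there is $\delta>0$ such that for $X,X'\in\Omega$,

$$
\|X-X'\|_\infty\le\delta\quad\Longrightarrow\quad\|f(X)-f(X')\|_\infty\le\eta .
\tag{3}
$$

Cut $[-R,R]$ into $m=\lceil 2R/\delta\rceil$ equal closed intervals, and shrink each about its midpoint by a factor $\lambda\in(0,1)$. This gives disjoint compact intervals $I_1,\dots,I_m$ of length at most $\delta$. A *cell* is a product $I_{k_1}\times\dots\times I_{k_d}$. Let $G$ be the set of $X\in\Omega$ whose tokens all lie in cells. Take $\lambda$ close enough to $1$ that

$$
|\Omega\setminus G|\le(2R)^{nd}(1-\lambda^{nd})\le\eta .
\tag{4}
$$

Assign distinct primes $\pi_C$ to the cells $C$, and write $\pi(x)=\pi_C$ for $x\in C$. The interval case of Lemma B.1 gives a stack sending each $I_k$ to $k$. Running it on every coordinate collapses the cells to distinct points of $\{1,\dots,m\}^d$. The point case then sends the point of each cell $C$ to $(\log\pi_C)\,e_1$. The composition is a stack $\phi$ with

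$$
\phi(x)=\log\pi(x)\,e_1\qquad\text{whenever $x$ lies in a cell.}
\tag{5}
$$

### B.3 Proof of Step (2): One Attention Layer Produces a Contextual Mapping

In (1), take a single head with $W_q=W_k=0$, $W_v=e_1$ and $W_o=\frac{2}{\sigma(0)}e_1^T$. Every attention weight equals $\sigma(0)>0$, so the layer is

$$
A(X)_i=x_i+2\Big(\sum_{j=1}^n e_1^Tx_j\Big)e_1 .
\tag{6}
$$

Define the *label* $z_i(X)=A(\phi(X))_i$, where $\phi$ is applied to every token. For $X\in G$, equations (5) and (6) give

$$
z_i(X)=\log\Big(\pi(x_i)\prod_{j=1}^n\pi(x_j)^2\Big)\,e_1 .
\tag{7}
$$

We claim that for all $X,X'\in G$ and all positions $i,i'$,

$$
z_i(X)=z_{i'}(X')\quad\Longrightarrow\quad\|f(X)_i-f(X')_{i'}\|_\infty\le\eta .
\tag{8}
$$

The exponent of $\pi_C$ in the integer in (7) is twice the number of tokens of $X$ in $C$, plus one if $x_i\in C$. By unique factorization, equality of the labels therefore implies two things: $x_i$ and $x'_{i'}$ lie in the same cell, and every cell contains equally many tokens of $X$ and of $X'$.

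We can thus reorder $X'$ into a sequence $X''\in\Omega$ so that position $i'$ moves to position $i$, and $x''_j$ lies in the cell of $x_j$ for every $j$. Then $\|X-X''\|_\infty\le\delta$, and $f(X'')_i=f(X')_{i'}$ by equivariance. Now (3) gives (8).

### B.4 Proof of Step (3): FFN Layers Map Labels to Outputs

The set $Z=\{z_i(X):X\in G,\ 1\le i\le n\}$ is finite by (7). For each $z\in Z$, choose one pair $(X,i)$ with $X\in G$ and $z_i(X)=z$, and set $y_z=f(X)_i$. The point case of Lemma B.1 gives a stack $\rho:\mathbb R^d\to[-M,M]^d$ with $\rho(z)=y_z$ for all $z\in Z$.

Let $g=\rho\circ A\circ\phi\in\mathcal T_\sigma^{1,1,1}$. On $G$ we have $\|f(X)-g(X)\|_\infty\le\eta$ by (8). On all of $\Omega$ we have $\|f(X)-g(X)\|_\infty\le2M$. Together with (4), this gives

$$
\int_\Omega\|f(X)-g(X)\|_p^p\,dX\le nd\,\big(\eta^p|\Omega|+(2M)^p\eta\big).
\tag{9}
$$

Since $M$ does not depend on $\eta$, the right-hand side is at most $\varepsilon$ when $\eta$ is small enough. This proves Theorem 3.1. ∎

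## C Approximation on the Whole Space

Ramapuram et al. integrate the error over $\Omega$, whereas Yun et al. integrate over all of $\mathbb R^{n\times d}$. A few more table entries give the second version too. Theorem 3.1 does not depend on this appendix.

**Proposition C.1.** *Let $f:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ be continuous, permutation-equivariant and compactly supported. For every $1\le p<\infty$ and $\varepsilon>0$ there is $g\in\mathcal T_\sigma^{1,1,1}$, with one active attention layer, such that*

$$
\int_{\mathbb R^{n\times d}}\|f(X)-g(X)\|_p^p\,dX\le\varepsilon .
$$

*The same holds with softmax in place of the sigmoid.*

*Proof.* Follow App. B with a cube $\Omega=[-R,R]^{n\times d}$ containing the support of $f$. It suffices to change $\phi$ and $\rho$ so that (9) still holds and $g=0$ outside $\Omega$. Put $K=m^d$ and fix $L>(2n+1)\max_C\log\pi_C$. Call a token *outer* if it lies outside $[-R,R]^d$. The points $\pm R$ belong to no $I_k$, so we can build $\phi$ as follows.

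1. In each coordinate $l$, clip to $[-R,R]$. Then apply Lemma B.1 with range $[0,K]$ to send $I_k$ to $(k-1)m^{l-1}$ and $\pm R$ to $K$.
2. Apply the hinges $x\mapsto x+(e_l^Tx)_+(e_1-e_l)$ for $l=2,\dots,d$. All coordinates are nonnegative, so each token becomes $te_1$, where $t$ is the sum of its coordinates. The cells receive distinct indices $t\in\{0,\dots,K-1\}$, and outer tokens have $t\in[K,dK]$.
3. In the first coordinate, apply Lemma B.1 with range $[0,L]$ to send the index of each cell $C$ to $\log\pi_C$ and the interval $[K,dK]$ to $L$.

This $\phi$ satisfies (5), takes all its values in $[0,L]e_1$, and equals $Le_1$ on outer tokens. If $X\notin\Omega$, then some token is outer, so by (6) every label $z_i(X)$ lies on the segment $S=[2L,(2n+1)L]e_1$. On the other hand, $Z\subset[0,L)e_1$ by (7).

Now obtain $\rho$ from Lemma B.1 with $u=e_1$ and range $[-M,M]^d$, sending each $z\in Z$ to $y_z$ and $S$ to $0$. Then (9) holds as before, and $g=0=f$ outside $\Omega$.

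For softmax, zero queries and keys make every attention weight equal to $1/n$. Taking $W_o=2n\,e_1^T$ gives the same layer (6), and the rest of the proof is unchanged. ∎
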